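# Finding MAPs under worst-case evidence is NP-hard for almost all regular layered belief networks of degree at least 2 and depth at least 4

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a maximum a-posteriori probability (MAP) instantiation of a belief network is NP-hard even when in-degree and out-degree are at most 2. The known proofs design the graph or the probabilities to suit the reduction. We show that neither has to be designed. Consider binary networks with $L$ layers of $w$ nodes, in which consecutive layers are joined by $k$-regular graphs and probabilities are given to at least $\log_2 w$ bits. Fix $\varepsilon>0$, and either $k=2$ and $L\ge4$, or $k\ge3$ and $L\ge2$. For large $w$, all but a $2^{-w^{1-\varepsilon}}$ fraction of these networks can encode every instance of an NP-complete problem, up to a polynomially related size, through the choice of evidence alone. Any instantiation within a factor $2^{w^{1-\varepsilon}}$ of the MAP reveals the solution. Hence, unless NP = RP, no polynomial-time algorithm approximates MAPs for all evidence on even an inverse-polynomial fraction of these networks. Unless NP ⊆ P/poly, unlimited preprocessing into a polynomial-size representation does not help.

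*Keywords.* Probabilistic reasoning; Explanation; Random belief networks; Approximation; Complexity

## 1. Introduction

A belief network [13] describes a joint distribution by a directed graph and a table of conditional probabilities at each node. In a typical application the network is built once, and is then asked to explain many different sets of observations. One standard notion of explanation is the MAP: a most probable instantiation of all the variables given the evidence. It is also called the most probable explanation.

Shimony [15] proved that finding the MAP is NP-hard, even with empty evidence, binary variables, in-degree and out-degree at most 2, and logarithmic depth. His networks consist of logical gates and "drain" nodes, wired according to a vertex cover instance. Later work showed that approximating the MAP is NP-hard [1], and studied the case of bounded probabilities [2]. With suitably extreme parameters, hardness extends to exponential ratios [9]. Another line of work gives conditional lower bounds for inference on every family of graphs of large treewidth [3,8]. There the graph is no longer designed, but the probabilities still are. The same holds for the universal spin models of [4], whose couplings are set by the simulation.

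Less is known about typical networks. Random layered networks are used as benchmarks [10], and sparse random networks can have large treewidth [6], which is an obstacle to particular algorithms. Hardness is known to survive some randomization of a designed instance, such as random vertex weights [5] or random deletions [14]. These results leave open the possibility that hard belief networks are rare, and that a typical sparse network admits a fast method for all of its MAP queries.

We rule this out for regular layered networks, under standard complexity assumptions. In our theorem both the graph and the tables are uniformly random, and the reduction controls only the evidence. The theorem applies to the degree bounds of [15] with only four layers, and to every larger fixed degree with only two. For a fixed number of layers and $n$ nodes, it excludes the approximation ratio $2^{n^{1-\varepsilon}}$, whereas a ratio $2^{O(n)}$ is trivial on almost all of these networks. We know of no earlier NP-hardness result for MAP in which both the graph and the tables are random.

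The main difficulty is that maximization erases weak influences. In a chain of random tables, the best value of a distant node usually does not depend on the first node at all. We show that suitable evidence keeps the influence intact along some paths, and that these paths multiply faster than they die out. They can therefore serve as wires.

Sections 2 and 3 define the networks and state the theorem, and Section 4 proves it. Section 5 gives the consequences for algorithms and the limits of the result.

## 2. Random belief networks

All variables take the values 0 and 1. Write $\pi(v)$ for the parents of a node $v$. The *family* of $v$ consists of $v$ and $\pi(v)$, and we regard the table of $v$ as a function on this family. An instantiation $x$ has probability

$$P(x)=\prod_v P(x_v\mid x_{\pi(v)}). \tag{1}$$

Let $\mathcal N(k,L,w,b)$ be the following finite set of networks.

1. The nodes form $L$ layers of $w$ labelled nodes each, so $n=Lw$. Layer 1 consists of the roots.
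2. Every arc goes from one layer to the next. The arcs between two consecutive layers form a $k$-regular bipartite graph.
3. Each parameter $P(x_v=1\mid x_{\pi(v)})$ is one of the numbers $(i+\frac12)2^{-b}$, where $0\le i<2^b$.

A uniformly random member of this set has a uniformly random graph. Its parameters are independent and uniform on $(0,1)$, up to rounding. We write $\Pr$ for probabilities over the choice of the network, and $P$ for the distribution that the network represents.

## 3. MAP problems

Evidence $\mathcal E$ assigns values to some of the nodes. An instantiation $x$ is an *$R$-approximate MAP* if

$$P(x\mid\mathcal E)\ge R^{-1}\max_{x'}P(x'\mid\mathcal E).$$

Our networks have no zero entries, so all evidence has positive probability. For instantiations that agree with $\mathcal E$, it suffices to compare the products (1).

**Theorem.** *Fix $k\ge2$ and $0<\varepsilon<1$. There are a constant $\delta>0$ and two deterministic polynomial-time algorithms, an encoder and a decoder, with the following property. Let $w$ be sufficiently large and $b\ge\log_2w$. Let $L\ge4$ if $k=2$, and $L\ge2$ if $k\ge3$. Then all but a $2^{-w^{1-\varepsilon}}$ fraction of the networks $B\in\mathcal N(k,L,w,b)$ satisfy the following, for every graph $H$ of maximum degree at most 3 with at most $w^\delta$ vertices.*

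1. *From $B$ and $H$, the encoder computes evidence $\mathcal E_H$ for $B$.*
2. *From $B$, $H$ and any $2^{w^{1-\varepsilon}}$-approximate MAP given $\mathcal E_H$, the decoder computes a maximum cut of $H$.*

The network is never modified, and one network serves all the graphs $H$. This is the sense in which its MAP problem is NP-hard.

## 4. MAP is NP-hard for almost all networks: proof

We first find many pieces of the network, called stars, each of which acts as a single binary variable under suitable evidence. We then find tables that reward two stars for disagreeing. Finally, we select stars and rewards in the pattern of $H$.

### 4.1. *Maximum cut and the parameters*

A cut of a graph is a labelling of its vertices by 0 and 1. Its size is the number of edges whose ends have different labels. Deciding whether there is a cut of size at least $K$ is NP-complete for graphs of maximum degree 3 [17; 7, problem ND16]. We may assume that $H$ has no isolated vertices.

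Set

$$D=\lceil18/\varepsilon\rceil,\qquad t=\lfloor w^{1/D}\rfloor,\qquad a=\lfloor w/t^{17}\rfloor,\qquad M=at^2,\qquad s=t^{14},$$

and let $\delta=1/(3D)$, $\beta=1+10^{-4}$ and $\gamma=1+10^{-5}$. Note that $\gamma^3<\beta$. Throughout, $w$ is large, and implicit constants depend only on $k$ and $\varepsilon$. If $H$ has $N\le w^\delta$ vertices, then

$$N\le\sqrt t,\qquad Ms\le w/t,\qquad a\le t^D,\qquad a/w^{1-\varepsilon}\to\infty. \tag{2}$$

### 4.2. *Rigid gadgets*

A *gadget* is a set of families whose members are divided into *free* nodes and *clamped* nodes. Each clamped node is given a fixed value. Some free nodes are *terminals*. A terminal lies in exactly one family of the gadget. For any other free node, the gadget includes every family containing that node. The *weight* $W(x)$ of an assignment $x$ to the free nodes is the product of the tables of the gadget.

A *message* is a positive function $m$ on $\{0,1\}$. Its *imbalance* is $\max m/\min m$. A gadget is *rigid* if its terminals $v$ carry messages $m_v$, and there are two complementary assignments, called its *states*, such that

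$$W(x)=\prod_v m_v(x_v)\ \text{ if $x$ is a state},\qquad W(x)\le\beta^{-1}\prod_v m_v(x_v)\ \text{ otherwise}. \tag{3}$$

Rigid gadgets take the place of the trees of deterministic follower nodes in [15]. We extend them by the max-product rule of belief revision [13].

Let $v$ be a terminal that lies in $k$ further families. Suppose that these have no member except $v$ in common with each other or with the gadget. A *move* from $v$ designates one of them as the *exit*, and a member $u\ne v$ of the exit as the *target*. The other $k-1$ are *side families*. We add all $k$ families to the gadget, clamp all new members except $u$, and make $u$ a terminal in place of $v$. The move goes *down* if the exit is the family of $u$, and *up* if it is the family of $v$. Otherwise the exit is the family of a common child, and the move goes *across*.

After clamping, let $\tilde m$ be the product of $m_v$ and the side tables, and let $f(x_v,x_u)$ be the exit table. Define

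$$m_u(y)=\max_{x\in\{0,1\}}\tilde m(x)f(x,y). \tag{4}$$

The move *succeeds* if the clamped values can be chosen so that:

- (i) the maximizing $x$ in (4) is different for $y=0$ and $y=1$;
- (ii) $m_u$ has imbalance at most 5;
- (iii) for each $y$, the larger term in (4) is at least $\beta$ times the smaller.

We then use the lexicographically first such choice.

**Lemma 1.** *A successful move preserves rigidity.*

**Proof.** Multiply (3) by the new tables. The factor $m_v(x_v)$ becomes $\tilde m(x_v)f(x_v,x_u)$. This equals $m_u(x_u)$ when $x_v$ is the maximizer for $x_u$. Otherwise it is at most $\beta^{-1}m_u(x_u)$, by (iii). By (i), each old state has exactly one extension of the first kind, and the two extensions are complementary. They are the new states. ∎

### 4.3. *The probability that a move succeeds*

**Lemma 2.** *Suppose that $m_v$ has imbalance at most 5, and that the $k$ new tables are independent and random.*

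1. *If $k=2$ and $v$ is not a root, then moves down, up and across succeed with probability at least $0.52$, $0.57$ and $0.37$, respectively.*
2. *If $k\ge3$ and $v$ is a root whose own family is a side family, then a move across succeeds with probability at least $0.266$.*

**Proof.** Success is a Boolean combination of a bounded number of inequalities, each affine in any single parameter. Rounding one parameter therefore changes its probability by $O(2^{-b})$, uniformly in $m_v$. So we may calculate with continuous uniform parameters, at a cost of $o(1)$. The distribution of the tables is unchanged when the two values of $v$ are exchanged. We may thus assume, whenever convenient, that a message favors the value 1.

*Side families.* Let the incoming message be proportional to $(1,\lambda_0)$, where $1\le\lambda_0\le5$. We bound the probability that one side family can be clamped to give imbalance at most $r$.

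Suppose that it is the family of a child of $v$. Fix the values of the other parents, and let $p_0,p_1$ be the parameters for $x_v=0,1$. By choosing the value of the child, we can multiply $\lambda_0$ by

$$U=\min\{p_1/p_0,\ (1-p_1)/(1-p_0)\}.$$

For $z<1$, each ratio is at most $z$ with probability $z/2$, and these two events are disjoint. Hence $U$ is uniform on $(0,1)$, and

$$\Pr(1/r\le\lambda_0U\le r)=\min\Big\{1,\frac r{\lambda_0}\Big\}-\frac1{r\lambda_0}\ \ge\ \min\Big\{1-\frac1r,\ \frac{r-1/r}5\Big\}. \tag{5}$$

The values of the other parents give $2^{k-1}\ge2$ independent tries.

Suppose instead that it is the family of $v$. A row with parameter $p$ multiplies $\lambda_0$ by $p/(1-p)$. The result lies in $[1/r,r]$ with probability

$$\frac{r^2-1}{r^2+1+r(\lambda_0+1/\lambda_0)}\ \ge\ \frac{r^2-1}{r^2+1+26r/5}. \tag{6}$$

If $v$ is not a root, there are at least four independent tries.

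Let $\lambda$ be the smallest imbalance obtained. The first row of Table 1 is a lower bound for both two tries of (5) and four tries of (6).

*The exit.* Now let $\tilde m$ be proportional to $(1,\lambda)$, where $1\le\lambda\le4$. We bound the probability of (i) and (ii), with all parents other than $u$ and $v$ held at fixed values.

*Down.* Put $p_x=f(x,1)$. Condition (i) holds exactly when $\lambda p_1<p_0$ or $\lambda(1-p_1)<1-p_0$. These events are disjoint and symmetric. In the first, $(X,Y)=(p_0,\lambda p_1)$ has density $1/\lambda$ on the triangle $0<Y<X<1$, and $m_u$ takes the values $X$ and $\lambda-Y$. Condition (ii) fails on two parts of this triangle. The part $5X+Y<\lambda$ has area $\lambda^2/60$. The part $X+5Y>5\lambda$ has area at most $1/60$, and is empty for $\lambda\ge6/5$. The required probability is therefore

$$1/\lambda-\lambda/30 \tag{7}$$

for $\lambda\ge6/5$, and exceeds $3/4$ for smaller $\lambda$. The other parent gives two independent tries.

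*Up.* Put $p_y=f(1,y)$. The maximizer for $y$ is 1 exactly when $p_y>1/(1+\lambda)$. So (i) has probability

$$2\lambda/(1+\lambda)^2. \tag{8}$$

Both values of $m_u$ lie in $[\lambda/(1+\lambda),\lambda]$, so (ii) always holds. Again there are two independent tries.

*Across.* Fix the value of the common child. The four entries $f(x,y)$ are then independent and uniform. For each $y$, a maximum attained at $x=0$ with value $X$ has density $X/\lambda$ on $(0,1)$. A maximum attained at $x=1$ with value $Z$ has density $\min(Z,1)/\lambda$ on $(0,\lambda)$. The probability of (i) and (ii) is

$$\frac2{\lambda^2}\left[\frac{\lambda-1/2}{2}-\int_0^\lambda\min(Z,1)\frac{Z^2}{50}\,dZ-\int_0^1\frac{X^3}{50}\,dX\right]
=\frac1{\lambda^2}\Big(\lambda-\frac12-\frac{\lambda^3}{75}-\frac1{150}\Big).$$

The two integrals remove the regions $X<Z/5$ and $Z<X/5$.

We may try both values of the child. Since $\lambda\ge1$, the same $y$ cannot have maximizer 0 for both of them. Hence both values satisfy (i) with probability at most $2(1/(2\lambda))^2$. By inclusion–exclusion, some value satisfies (i) and (ii) with probability at least

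$$g(\lambda)=\frac2\lambda-\frac{227}{150\lambda^2}-\frac{2\lambda}{75}. \tag{9}$$

This is a concave function of $1/\lambda$. For $1\le\lambda\le r$ it is therefore at least $\min\{g(1),g(r)\}$. If $k\ge3$, a third parent gives two independent tries of (9).

**Table 1.** Lower bounds from (5)–(9), including the independent tries. The last four rows hold whenever $\lambda\le r$.

| | $r=3/2$ | $r=2$ | $r=3$ | $r=4$ | Overall |
|---|---|---|---|---|---|
| $\Pr(\lambda\le r)$ | 0.305 | 0.510 | 0.776 | 0.867 | |
| Down | 0.853 | 0.678 | 0.412 | 0.219 | 0.528 |
| Up | 0.729 | 0.691 | 0.609 | 0.537 | 0.574 |
| Across, $k=2$ | 0.460 | 0.460 | 0.418 | 0.298 | 0.372 |
| Across, $k\ge3$ | 0.708 | 0.708 | 0.661 | 0.507 | 0.583 |

The exit table is independent of $\lambda$, and the last four rows are nonincreasing in $r$. By summation by parts, we obtain an overall lower bound by weighting each of them with the increments $0.305,\,0.205,\,0.266,\,0.091$ of the first row. This gives the last column.

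It remains to impose (iii). We have tried at most four clampings of the exit, and so made at most eight comparisons. In each, $\ln(f(1,y)/f(0,y))$ has the standard Laplace or logistic distribution, with density at most $1/2$. A comparison thus violates (iii) with probability at most $\ln\beta<10^{-4}$. The total loss, including rounding, is below $0.001$. This proves part 1.

In part 2, the side families are the prior of $v$ and the families of $k-2$ children. By (6), the imbalance is still at most 5 after the prior with probability at least $6/13$. By (5), we can keep it at most 5 through the next $k-3$ families with probability at least $1-(k-3)5^{-2^{k-1}}>0.999$. Apply Table 1 to the last side family and the exit. The move succeeds with probability at least $\frac6{13}\cdot0.999\cdot0.582>0.266$. ∎

### 4.4. *Growing stars*

We examine only the first four layers if $k=2$, and only the first two if $k\ge3$. For the analysis we use the pairing model. Each node has $k$ half-arcs toward each adjacent layer, and the half-arcs between two layers are matched uniformly at random. For fixed $k$, the probability of having no repeated arc is bounded away from zero. Conditioned on that event, the graph is uniform [16]. At most three pairs of layers are involved, so passing back to $\mathcal N(k,L,w,b)$ multiplies failure probabilities by only a constant.

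To *open* a family is to reveal its members and its table. A node is *touched* if it lies in an opened family. To *expand* a node $v$ is to open all unopened families containing it. The expansion is *clean* if these families have no repeated arc, and their members other than $v$ are all distinct and previously untouched. Otherwise it is a *collision*.

We will make $O(Ms)=O(w/t)$ expansions in all. At every stage the unrevealed half-arcs are matched uniformly, and the unopened tables are independent and random. Consequently, each expansion is a collision with conditional probability $O(1/t)$.

For $j\in\{1,2,3\}$, an *attempt* to build a star with $j$ legs proceeds as follows. All arbitrary choices are made by node labels.

**The hub.** Expand an untouched root.

- If $k=2$, also expand its two children, and take $j$ of its grandchildren as terminals. The free nodes are the root, its children and the terminals.
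- If $k\ge3$, choose $j$ of its children, and take one other parent of each as a terminal. The free nodes are the root and the terminals.

Clamp the remaining members of these families to 0. Call the clamped tables *ideal* if they equal $1/2$ in families with one free member, and if in families with two free members they equal $3/4$ when the two agree and $1/4$ otherwise. With ideal tables, the two constant assignments have equal weight, and every other assignment has at most a third of that weight.

By continuity, tables within a small fixed distance of the ideal ones give a rigid gadget with imbalances at most 5. Here the first terminal's message consists of the weights of the two constant assignments, and the other messages are identically 1. We abandon the attempt unless the expansions are clean and the tables are this close to ideal. The attempt continues with probability bounded away from zero.

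**The legs.** Each terminal of the hub starts a leg, and the legs are grown one after another. A leg maintains a set of *tips*, initially just its terminal. A *step* removes one tip and tries all of the following sequences of moves from it. Each node is expanded when it is first moved from.

- If $k=2$: one to four moves across in layer 3, one move up, zero to three moves across in layer 2, and one move down.
- If $k\ge3$: a single move across.

The end of each wholly successful sequence becomes a new tip. The different sequences are alternatives, and each has its own clamped values. If a collision occurs, the step ends and produces no new tips.

Whenever a collision occurs, in any attempt, we also delete all tips that lie in the newly opened families. There are at most $k^2$ of them. Thus each surviving tip lies in exactly one opened family.

A leg is *finished* once it has at least $2s$ tips, and its tips are then called *ports*. It fails if it runs out of tips, or is unfinished after $80s$ steps. The attempt yields a *$j$-star* if all $j$ legs are finished.

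Choose one port on each leg of a star. By Lemma 1, the hub and the moves leading to these ports form a rigid gadget with these ports as terminals. Gadgets from different stars share no nodes, since they use only clean expansions. We name the two states of a star by the value of its root. The message at a port, and the value of the port in each state, do not depend on the ports chosen on the other legs.

**Lemma 3.** *Except with probability $e^{-\Omega(M)}$, a total of $O(M)$ attempts yields, for each $j\in\{1,2,3\}$, at least $M$ $j$-stars that retain at least $s$ ports on every leg.*

**Proof.** Consider first a step in which all expansions are clean. Successive moves in a sequence use fresh tables, so the bounds of Lemma 2 multiply. Different sequences end at different nodes.

If $k=2$, there are two choices for the first move across and two for the move up. Every other move is determined by its direction. The expected number of new tips is therefore at least

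$$4\,(0.37)(0.57)(0.52)\,(1+0.37+0.37^2+0.37^3)^2>1.06.$$

If $k\ge3$, there are $(k-1)^2\ge4$ possible moves, so the expectation is at least $4(0.266)>1.06$.

The tables are independent of the pairing. A real step can thus be coupled with a clean one so that they agree unless a collision occurs. A step makes a bounded number of expansions. Hence the change $\Delta$ in the number of tips of the leg is bounded, and its conditional mean is at least $0.06-O(1/t)\ge1/20$. For a small constant $\alpha>0$, it follows that

$$\mathbb E[e^{-\alpha\Delta}\mid\text{past}]\le1-\alpha/20+O(\alpha^2)\le e^{-\alpha/40}.$$

Let $Q_i$ be the number of tips after $i$ steps. Then $\exp(-\alpha Q_i+\alpha i/40)$, stopped when the leg ends, is a nonnegative supermartingale. It starts at $e^{-\alpha}$, and is at least 1 if the leg fails. So the leg fails with probability at most $e^{-\alpha}$. The initial tip of a waiting leg is deleted with probability $O(s/w)=o(1)$. Each attempt therefore succeeds with conditional probability at least some constant $c>0$.

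Make $\lceil4M/c\rceil$ attempts for each $j$. This uses $O(Ms)$ expansions, as promised. By Chernoff bounds, except with probability $e^{-\Omega(M)}$, we obtain at least $2M$ stars of each kind, and there are at most $Ms/k^2$ collisions. Then at most $Ms$ ports are deleted. A star with fewer than $s$ ports left on some leg has lost more than $s$ ports, so there are fewer than $M$ such stars. ∎

We keep exactly $M$ stars of each kind, with exactly $s$ ports on each leg. From now on, "opened" and "touched" refer to the end of this procedure.

### 4.5. *Linking the stars*

For a port $v$, let $\hat m_v=m_v/\max m_v$. Let $\sigma_v(x)$ be the state of its star in which $v$ has the value $x$. Put $\kappa=1/(50\cdot16^{k-1})$.

Two ports $v,v'$ of different stars form a *link* if the following conditions hold.

1. Exactly one unopened family contains both of them.
2. In the $2k-1$ unopened families containing $v$ or $v'$, all other members are untouched.
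3. Set those other members to 0, and let $\Lambda(x,x')$ be $\kappa^{-1}\hat m_v(x)\hat m_{v'}(x')$ times the product of these $2k-1$ tables. Then, for all $x$ and $x'$,

$$\gamma^{[\sigma_v(x)\ne\sigma_{v'}(x')]}\le\Lambda(x,x')\le(1+t^{-2})\,\gamma^{[\sigma_v(x)\ne\sigma_{v'}(x')]}. \tag{10}$$

Square brackets denote an indicator. A link thus cancels the two messages and leaves a small reward for disagreement.

**Lemma 4.** *Except with probability $e^{-\Omega(M)}$, the following holds. Take any two disjoint sets of $a$ stars, and designate one leg of each star. Then some link joins a designated leg in the first set to a designated leg in the second.*

**Proof.** Condition on the procedure of Section 4.4, and fix the sets and the legs. Let $A$ and $A'$ be the two corresponding sets of $as$ ports. We inspect unopened families in rounds. Call a port *fresh* if no family containing it has been inspected in these rounds.

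In a round, take a fresh $v\in A$. Follow one of its unpaired half-arcs to a child, and reveal a second parent of that child. If this is a fresh port $v'\in A'$, inspect all unopened families containing $v$ or $v'$, one family at a time. Otherwise, just finish inspecting the family of the child.

Each round spoils $O(1)$ ports. We can therefore run $\Omega(as)$ rounds while at least half of each of $A$ and $A'$ stays fresh. In each round, a fresh $v'$ is found with probability $\Omega(as/w)$. Only $O(w/t)$ nodes are touched and $O(w/t)$ half-arcs are paired. So, given $v'$, conditions 1 and 2 hold with probability $1-o(1)$.

The $2k-1$ tables involved have not been seen before. With probability bounded away from zero, all relevant entries of the $2k-2$ unshared tables are at least $1/4$. Their product with $\hat m_v\hat m_{v'}$ then lies in $[2\kappa,1]$. Condition (10) now asks each of four independent entries of the shared table to lie in a given subinterval of $(0,1)$, of length at least $\kappa t^{-2}$. Since $2^{-b}\le1/w=o(t^{-2})$, this has probability $\Omega(t^{-8})$.

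The probability that no round finds a link is thus at most

$$\exp\big(-\Omega(t^{-8}a^2s^2/w)\big)=\exp(-\Omega(Mt)).$$

There are only $2^{O(M)}$ choices of sets and legs. A union bound finishes the proof. ∎

Call a network *good* if the conclusions of Lemmas 3 and 4 hold. This property does not refer to $H$. By (2), all but a $2^{-w^{1-\varepsilon}}$ fraction of $\mathcal N(k,L,w,b)$ is good. The rest of the proof is deterministic.

### 4.6. *Transforming maximum cut to evidence*

Let $H'$ be obtained from $H$ by replacing each edge with a path of $2D+1$ edges. Such a path can contribute $2D+1$ to a cut if its ends have different labels, and only $2D$ if they have equal labels. Hence every maximum cut of $H'$ restricts to a maximum cut of $H$. Let $J$ be the disjoint union of $a$ copies of $H'$.

The next lemma adapts a standard way of building paths in graphs where any two large sets are joined by an edge; compare [11, Section 3].

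**Lemma 5.** *In a good network one can find in polynomial time a distinct star for each vertex of $J$, and a link between the corresponding stars for each edge of $J$, so that every leg of every chosen star is used by exactly one link.*

**Proof.** We place the copies of $H'$ one at a time. For a new copy, reserve disjoint groups of $a(t+1)$ unused stars, as follows.

- For each vertex of $H$, of degree $j$, reserve one group of $j$-stars. Assign the $j$ leg numbers to its incident edges.
- For each incidence of a vertex and an edge, reserve $D$ groups of 2-stars.

There are at most $4DN$ groups, and earlier copies have used at most $4DNa$ stars. The reservation is possible because $4DNa(t+2)\le M$.

Fix an incidence. Let $G_0$ be the group of its vertex, and let $G_1,\dots,G_D$ be its own groups. Consider paths of links through $G_0,G_1,\dots,G_D$ that leave $G_0$ by the assigned leg, and that enter each later star by leg 1 and leave it by leg 2. For $X\subseteq G_0$, let $R_i(X)$ be the set of stars in $G_i$ reachable from $X$ in this way.

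We claim that fewer than $a$ stars $S\in G_0$ have $|R_D(\{S\})|<a$. Otherwise, let $X_0$ consist of $a$ such stars. Suppose that $X_i\subseteq X_0$ satisfies $|X_i|\le t^{D-i}$ and $|R_i(X_i)|\ge a$, as $X_0$ does for $i=0$. By Lemma 4, fewer than $a$ stars of $G_{i+1}$ are unreachable from $X_i$, so $|R_{i+1}(X_i)|>at$. Split $X_i$ into at most $t$ parts of size at most $t^{D-i-1}$. One part, which we call $X_{i+1}$, reaches at least $a$ stars of $G_{i+1}$. After $D$ repetitions we have a single star of $X_0$ that reaches at least $a$ stars of $G_D$. This contradiction proves the claim.

A vertex has at most three incidences, and its group has more than $3a$ stars. So the group contains a star that reaches at least $a$ stars in the last group of each of its incidences. Choose such a star for every vertex of $H$.

For each edge of $H$, Lemma 4 gives a link between the second legs of two stars, one in each of the two reachable sets. Tracing back gives a path of $2D+1$ links. Different edges use different groups, so these paths are internally disjoint. All of this requires only a list of the links and reachability computations. ∎

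The encoder grows the stars and applies Lemma 5. The chosen links select one port on each leg, and hence one rigid gadget for each chosen star. The evidence $\mathcal E_H$ is as follows.

1. The free nodes of these gadgets are left unobserved.
2. Their clamped nodes are given the clamped values.
3. Every other node of the network is set to 0.

These instructions are consistent, because the gadgets share no nodes. They set every untouched node to 0, as the links require. All arithmetic is on products and quotients of polynomially many table entries and fixed constants, so the encoder runs in polynomial time.

A family that contains an unobserved node belongs either to exactly one gadget or to exactly one chosen link. All other families contribute constants to (1). Therefore, for every $x$ that agrees with $\mathcal E_H$,

$$P(x)=C\prod_{\text{stars }S}\frac{W_S(x)}{\prod_{v\text{ terminal of }S}m_v(x_v)}\ \prod_{\text{links }vv'}\Lambda_{vv'}(x_v,x_{v'}), \tag{11}$$

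where $C>0$ does not depend on $x$.

Let $\mu$ be the maximum cut size of $H'$. Put the stars in the states prescribed by a maximum cut of $J$. By (3), (10) and (11), this gives an instantiation with

$$P(x)\ge C\gamma^{a\mu}. \tag{12}$$

Conversely, take any $x$ that agrees with the evidence. Label each vertex of $J$ by the value of the root of its star, and let $c(x)$ be the size of this cut. If a star is in one of its states, then each of its terminals $v$ has $\sigma_v(x_v)$ equal to the label. If it is not, it can raise the exponents in (10) by at most 3 in total, but it loses a factor $\beta>\gamma^3$ by (3). The graph $J$ has at most $5DNa$ edges, and $N\le\sqrt t$. Hence

$$P(x)\le C\gamma^{c(x)}(1+t^{-2})^{5DNa}\le C\gamma^{c(x)+a/4}. \tag{13}$$

Now let $x$ be a $2^{w^{1-\varepsilon}}$-approximate MAP. By (2), we have $2^{w^{1-\varepsilon}}\le\gamma^{a/2}$. So (12) and (13) give

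$$c(x)\ge a(\mu-3/4).$$

Cut sizes are integers, so in at least one of the $a$ copies of $H'$ the labels form a cut of size $\mu$. The decoder repeats the encoder's computation, selects the copy with the largest cut, and restricts that cut to $H$. The result is a maximum cut of $H$. This proves the theorem. ∎

## 5. Corollaries and other results

Fix $k$, $L$ and $\varepsilon$ as in the theorem. Let $b=b(w)\ge\log_2w$ be polynomially bounded and computable in time polynomial in $w$. Say that a procedure *handles* a network if, for every evidence, it returns a $2^{n^{1-\varepsilon}}$-approximate MAP with probability at least $1/2$. Since $n=Lw$, the theorem with $\varepsilon/2$ in place of $\varepsilon$ covers this ratio.

**Corollary 1.** *Suppose that, for some constant $c$ and all large $w$, a randomized polynomial-time algorithm handles at least a $w^{-c}$ fraction of $\mathcal N(k,L,w,b)$. Then NP = RP.*

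**Proof.** Given $H$ and $K$, choose a sufficiently large $w$, polynomial in the size of $H$. Sample a network by rejection from the pairing model. This takes polynomial time, up to an exponentially small error. With probability at least $w^{-c}/2$, the network is both good and handled.

Run the encoder, the algorithm and the decoder, and accept only if they produce a cut of size at least $K$. A negative instance is never accepted. A positive instance is accepted with probability at least $w^{-c}/4$, which repetition amplifies. ∎

One might instead hope to compile each network, at any cost, into a small structure that answers its queries quickly.

**Corollary 2.** *Suppose that, for some constant $c$ and all large $w$, more than a $2^{-w^{1-\varepsilon}}$ fraction of the networks in $\mathcal N(k,L,w,b)$ have a Boolean circuit of size at most $w^c$ that maps every evidence to a $2^{n^{1-\varepsilon}}$-approximate MAP. Then NP ⊆ P/poly.*

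**Proof.** For each large $w$, some good network has such a circuit. Use the network and its circuit as advice, and apply the encoder and the decoder. ∎

The approximation ratio is close to the largest possible. For a random parameter $p$, the mean of $\min(p,1-p)^{-1/2}$ is at most $2\sqrt2<3$. A network has $q$ parameters, where $n\le q\le2^kn$. By Markov's inequality, the product of the numbers $\min(p,1-p)$ is at least $9^{-q}$, except with probability at most $(2\sqrt2/3)^q$. Every instantiation then has probability at least $9^{-q}$. So, on almost every network, any instantiation that agrees with the evidence is a $2^{O(n)}$-approximate MAP.

The conditions on degree and depth leave one case open. If $k=1$ or $L=1$, the network is singly connected. If $k=L=2$, each component is a single undirected cycle, and becomes singly connected after conditioning on one root. In these cases MAPs can be found in polynomial time [13]. The theorem covers every other pair $(k,L)$ except $(2,3)$, for which our estimates are not strong enough.

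Finally, the evidence in the theorem is chosen by the reduction and covers most of the nodes. Some freedom in the evidence is necessary, since a fixed network with empty evidence poses only one question. We make no claim about evidence sampled from the network itself. The theorem does apply unchanged to the partial MAP problem of [12], which contains our problem as the case where no variable is summed out.
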